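\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\raw}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SIN}{\mathrm{SIN}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Price of Sinusoidal Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stress of a positional encoding measures how far its distances are from
the Hellinger distances between the token distributions of a corpus. It has
been argued that sinusoidal encodings have nearly optimal stress when these
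distances depend only on the offset between positions. This paper determines
how much of that claim can be true, for corpora of length $n$ whose distances
are a non-decreasing function of the offset.

Three questions are addressed. First, are sinusoids nearly optimal? They are
not, even with frequencies and amplitudes tuned to the corpus. A corpus is
constructed on which an encoding of dimension $d\ge3$ beats every sinusoidal
encoding with $m\ge d$ frequencies by a factor of order $n^{cd/m}$. Second,
how small can the stress of an arbitrary encoding be? A lower bound is proved
for each individual corpus in terms of its spectra at all window lengths.
Third, is the example the worst possible? It is, up to the constant in the
exponent: $m\ge Cd$ frequencies always come within a factor $n^{Cd/m}$ of the
best encoding of dimension $d$. Consequently, for $3\le d\le n^{1/4}$, the
number of frequencies needed to match $d$ unconstrained dimensions is
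$\Theta(d\log n)$.
\end{abstract}

\section{Introduction}

\citet{cirrincione2026} proposes to judge a positional encoding by its stress
against the Hellinger geometry of a corpus. Section~5.4 of that paper uses
this criterion to justify the sinusoidal encoding of \citet{vaswani2017}. If
distances depend only on the offset, the argument runs, then the Gram matrix
is nearly circulant and its eigenvectors are nearly sinusoids, so that
sinusoids are nearly optimal. No error bound is given.

Behind this argument lies a question about symmetry: does a shift-equivariant
corpus have a nearly optimal encoding that is itself shift-equivariant? Let
$\OPT_d$ be the least stress of any encoding in $\R^d$. Let $\SIN_m$ be the
infimum of the stress over encodings made of $m$ sinusoidal pairs, with
arbitrary frequencies and amplitudes, and one linear coordinate. The two are
compared on corpora that satisfy exactly both of the source paper's
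hypotheses on distances, namely shift-equivariance and monotonicity.

\paragraph{Are sinusoids nearly optimal?}
The answer is no. The ratio $\SIN_m/\OPT_d$ can be of order at least
$n^{cd/m}$ (Theorem~\ref{thm:example}). It therefore remains polynomial in
$n$ when the sinusoidal encoding is given any fixed multiple of the
dimension. An unconstrained encoding can use the same coordinates at many
scales, whereas a sinusoidal encoding pays for each scale separately.

\paragraph{What limits an arbitrary encoding?}
Stress is not a spectral objective, so the Eckart--Young theorem does not
identify its minimum. Nevertheless, the spectral tails of the corpus at
different window lengths add up to a lower bound for every encoding
(Theorem~\ref{thm:floor}).

\paragraph{How many frequencies suffice?}
Sinusoids reach that lower bound up to a factor
$\min(n,1/\OPT_d)^{Cd/m}$ (Theorem~\ref{thm:upper}). Thus order $d\log n$
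frequencies are necessary and sufficient (Corollary~\ref{cor:price}).

\paragraph{Relationship to earlier work.}
The closest result is due to \citet{kapralov2023}. Every positive
semidefinite Toeplitz matrix $T$ has a Toeplitz approximation of rank
$\widetilde O(k\log(1/\delta)/\epsilon)$ whose Frobenius error is at most
$1+\epsilon$ times the best rank-$k$ error, plus $\delta\|T\|_F$. A
$3\times3$ example there shows that some increase in rank is needed. That
theorem concerns inner products, has an additive error, and allows negative
weights, so it does not compare $\SIN_m$ with $\OPT_d$. Its division of
frequencies into heavy and light arcs is used below. For stress,
\citet{bartal2019,bartal2022} show that the worst value over all Euclidean
inputs has order $1/d$ in the present normalisation. Here the comparison is
with the optimum of the same corpus.

The description of shift-equivariant curves goes back to
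\citet{vonneumann1941}. Reusing coordinates across scales is the idea behind
the bi-Lipschitz embeddings of \citet{kahane1981}, \citet{assouad1983} and
\citet{talagrand1992}. Keeping fine oscillations orthogonal to the
derivatives of coarse ones comes from \citet{nash1954}; see also
\citet{tao2021}. What is added here is a separation in stress, which is an
average of additive errors, together with a bound that matches it in its
dependence on $n$, $d$ and $m$.

\paragraph{Hierarchy of contributions.}
Theorem~\ref{thm:example} is the example, and
Section~\ref{sec:example} can be read on its own after
Section~\ref{sec:background}. Theorems~\ref{thm:floor} and~\ref{thm:upper}
together show that the example is extremal. Appendix~\ref{app} proves three
supporting lemmas.

\section{Background and Notation}
\label{sec:background}

The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. The
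positive absolute constants $c$ and $C$ may differ between statements.

\paragraph{Regular corpora.}
Positions are $0,\dots,n-1$, with $n\ge2$, and $\mu_t$ is the token
distribution at position $t$. The Hellinger distance is
$d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. A corpus is \emph{regular} if
\[
 d_H(\mu_s,\mu_t)=f(|s-t|),\qquad 0=f(0)<f(1)\le\dots\le f(n-1).
\]
This combines shift-equivariance with hypothesis (A3) of
\citet{cirrincione2026}. The function $\psi=f^2$ is the \emph{profile}. The
triangle inequality gives $f(v)\le\lceil v/u\rceil f(u)$, and so
\begin{equation}\label{eq:doubling}
 \psi(v)\le4(v/u)^2\psi(u)\qquad(1\le u\le v<n).
\end{equation}

\paragraph{Stress.}
The stress of an encoding $P=(p_0,\dots,p_{n-1})$ is $\raw(P)/Z$, where
\[
 \raw(P)=\sum_{s<t}\bigl(\|p_s-p_t\|-f(t-s)\bigr)^2,
 \qquad Z=\sum_{s<t}\psi(t-s).
\]
For $x\ge0$, $y>0$ and $e=x-y$, the identity
$\sqrt x-\sqrt y=e/(\sqrt x+\sqrt y)$ gives
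\begin{equation}\label{eq:sqrt}
 \frac{e^2}{6\max(y,|e|)}\le(\sqrt x-\sqrt y)^2
 \le\min\Bigl(\frac{e^2}{y},|e|\Bigr).
\end{equation}

\begin{remark}[The benchmark]
The source paper identifies the stress minimiser with classical
multidimensional scaling (MDS). Classical MDS minimises the error in the Gram
matrix instead. It is an orthogonal projection of the vectors $\sqrt{\mu_t}$,
so it contracts distances, and in general a small dilation lowers its stress.
Throughout this paper $\OPT_d$ is the true minimum.
\end{remark}

\paragraph{Sinusoidal encodings.}
A \emph{sinusoidal encoding with $m$ frequencies} is
\[
 p_t=\bigl(\sqrt a\,t,\ \sqrt{w_1}e^{\ii\theta_1t},\dots,
 \sqrt{w_m}e^{\ii\theta_mt}\bigr)\in\R\times\C^m,\qquad a,w_l\ge0.
\]
With $\sigma=\sum_lw_l\delta_{\theta_l}$, its squared distance at offset $u$ is
\begin{equation}\label{eq:screw}
 au^2+\int(2-2\cos u\theta)\,d\sigma(\theta).
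\end{equation}
The following classical fact shows that every exactly shift-equivariant
encoding is congruent to a sinusoidal one. It also applies to the points
$\sqrt{\mu_t}$ of a regular corpus.

\begin{lemma}[Screw lines]\label{lem:screw}
If $x_0,\dots,x_{n-1}\in\R^r$ and $\|x_s-x_t\|^2$ depends only on $u=|s-t|$,
then it has the form \eqref{eq:screw} with at most $r$ atoms.
\end{lemma}

\begin{proof}
By polarisation, the increments $x_{t+1}-x_t$ have a Toeplitz Gram matrix,
of rank at most $r$. Carath\'eodory's theorem \citep{grenander1958} writes
such a positive semidefinite matrix as
$(\sum_{l\le r}\gamma_le^{\ii(s-t)\theta_l})_{s,t}$ with $\gamma_l\ge0$.
Summing a $u\times u$ principal block gives
$\sum_l\gamma_l|\sum_{t<u}e^{\ii t\theta_l}|^2$, which has the stated form.
\end{proof}

\section{The Necessity of Many Frequencies}
\label{sec:example}

\begin{theorem}[Sinusoidal Gap Theorem]\label{thm:example}
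There are absolute constants $c,n_0>0$ with the following property. If
$n\ge n_0$, $3\le d\le n^{1/4}$ and $d\le m\le cd\log n$, then some regular
corpus of length $n$ over $O(m)$ tokens satisfies
\[
 \OPT_d\lesssim n^{-cd/m}\,\SIN_m,\qquad n^{-6}\le\SIN_m\le n^{-1}.
\]
\end{theorem}

A profile is defined first, and the two stresses are estimated for it. It is
realised by a corpus at the end of the section.

\subsection{The profile}

Set
\[
 D=\max\bigl(1,\lfloor d/2500\rfloor\bigr),\qquad J=\lceil2m/D\rceil,\qquad
 \lambda=\lfloor n^{1/(4J)}\rfloor,\qquad L_j=\lambda^j\quad(1\le j\le J).
\]
Then $2\le J\lesssim m/d$, so $\lambda\ge16$ if $c$ is small enough. Also
$L_J\le n^{1/4}$ and $DL_J\le\sqrt n$. Level $j$ consists of $D$ frequencies
and a curve of unit vectors:
\[
 \omega_{jl}=\frac{2\pi l}{DL_j}\quad(D<l\le2D),\qquad
 b_j(t)=D^{-1/2}\bigl(e^{\ii\omega_{jl}t}\bigr)_l\in\C^D\quad(t\in\R).
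\]
The profile is
\begin{equation}\label{eq:profile}
 \psi(u)=nu^2+\sum_{j=1}^JL_j^{1/2}\,\|b_j(u)-b_j(0)\|^2 .
\end{equation}
The sum is at most $6n^{1/8}\le n$. Hence $\psi$ is strictly increasing on
the non-negative integers, where it satisfies $nu^2\le\psi(u)\le2nu^2$.

\subsection{Why sinusoids pay for every level}

\begin{lemma}\label{lem:sin}
For the profile \eqref{eq:profile}, every sinusoidal encoding with $m$
frequencies has $\raw\gtrsim J/D^2$.
\end{lemma}

\begin{proof}
Let $\widetilde\psi$ be the function \eqref{eq:screw} of the encoding, with
frequencies taken in $[0,\pi]$, and put $e=\widetilde\psi-\psi$. These
functions are defined for all integers $u\ge1$. If $|e(u)|>\psi(u)$ for some
$u<n$, then \eqref{eq:sqrt} gives $\raw\ge n/6$, which suffices. Otherwise
\eqref{eq:sqrt} gives
\begin{equation}\label{eq:sin1}
 \raw\ge\frac1{24}\sum_{u\le n/2}\frac{e(u)^2}{u^2}.
\end{equation}
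In this case also $\widetilde\psi(u)\le u^2\widetilde\psi(1)\le4nu^2$, so
$|e(u)|\le4nu^2$ for all $u\ge1$.

The open intervals of radius $\pi/(DL_j)$ about the $\omega_{jl}$ are
disjoint and lie in a compact subset of $(0,\pi)$. Call $\omega_{jl}$
\emph{missed} if its interval contains no frequency of the encoding. At
least $JD-m\ge JD/2$ frequencies are missed. Fix a smooth function $\phi$
supported in $(-1,1)$ with $\phi(0)=1$, and define on $[-\pi,\pi]$
\[
 H(\theta)=\sum_{\omega_{jl}\text{ missed}}L_j^{-1/2}\,
 \phi\Bigl(\frac{DL_j}{\pi}\bigl(|\theta|-\omega_{jl}\bigr)\Bigr).
\]
This function is even, smooth on the circle, and zero near $0$. Its cosine
series can therefore be written as
$H(\theta)=\sum_{u\ge1}h_u(2-2\cos u\theta)$, and $H''(0)=0$ gives
$\sum_uh_uu^2=0$. Parseval's identity and ten integrations by parts give,
respectively,
\[
 \sum_uu^2h_u^2\lesssim\int H'^2\lesssim JD^2,\qquad
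 |h_u|\lesssim(DL_J)^{10}u^{-10}\le n^5u^{-10}.
\]
Since $H$ vanishes at the frequencies of the encoding,
$\sum_uh_u\widetilde\psi(u)=0$. Each missed frequency contributes $1/D$ to
$\sum_uh_u\psi(u)$, and the others contribute nothing. Thus
$|\sum_uh_ue(u)|\ge J/2$. The terms with $u>n/2$ contribute $O(1/n)$. For
large $n$, Cauchy--Schwarz now yields
\[
 (J/4)^2\lesssim JD^2\sum_{u\le n/2}e(u)^2/u^2 ,
\]
and \eqref{eq:sin1} completes the proof.
\end{proof}

\subsection{How one encoding serves all levels}

\begin{lemma}\label{lem:free}
For the profile \eqref{eq:profile}, some encoding in $\R^d$ has
$\raw\lesssim\lambda^{-1/4}J/D^2$.
\end{lemma}

\begin{proof}
All levels are placed in a single space $\C^N$. The encoding is
\begin{equation}\label{eq:free}
 p_t=\Bigl(\sqrt n\,t,\ \sum_j\epsilon_jL_j^{1/4}q_j(t)\Bigr),
 \qquad q_j(t)=U_j(t)b_j(t),
\end{equation}
where each $U_j(t)\colon\C^D\to\C^N$ is a random linear isometry and the
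$\epsilon_j$ are uniform signs, independent of each other and of the
isometries. Assume first that $d\ge2500$, and take $N=1210D$, so that
$2N+1\le d$.

\emph{The isometries.}
Let $\chi(x)=\cos(\pi x/2)$ for $|x|\le1$ and $\chi(x)=0$ otherwise. The
vector $(\chi(x-k))_{k\in\mathbb Z}$ has norm one and moves at speed $\pi/2$.
For real $t\in[0,n]$ put
\[
 T_j=\lambda^{1/4}DL_j,\qquad
 U_j(t)=\sum_{k=0}^{\lceil n/T_j\rceil}\chi(t/T_j-k)\,V_{jk}.
\]
The isometries $V_{jk}$ are chosen in order of decreasing $j$ and, within a
level, increasing $k$. Given the earlier choices, $V_{jk}$ is uniform among
the isometries whose range is orthogonal to a subspace $F_{jk}$.

To define $F_{jk}$, put $R_{ij}=D\lambda^{-(i-j)/4}$ for $i>j$, and note that
$T_j\le R_{ij}L_i\le T_i$. Let $I_{ijk}$ be the interval with centre $kT_j$
and radius $2R_{ij}L_i$. The subspace $F_{jk}$ is spanned by:
\begin{itemize}
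\item the ranges of $V_{j,k-1}$ and $V_{j,k-2}$, when these exist;
\item for each $i>j$ with $R_{ij}\ge1$, the vectors
$V_{ik'}b_i^{(r)}(kT_j)$, where $0\le r<\lceil200R_{ij}\rceil$ and
$\chi(\cdot/T_i-k')$ is not identically zero on $I_{ijk}$.
\end{itemize}
At most six values of $k'$ occur for each $i$, and $\sum_{i>j}R_{ij}\le D$
because $\lambda^{1/4}\ge2$. Hence $\dim F_{jk}\le1208D$, and the choice is
possible. Consecutive ranges are orthogonal, so $U_j(t)$ is an isometry, with
Lipschitz constant $O(1/T_j)$ in $t$. If $b$ is a fixed unit vector and $y$
is determined by the earlier choices, then, conditionally on those choices,
\begin{equation}\label{eq:haar}
 \E|\langle y,V_{jk}b\rangle|^2\le\dist(y,F_{jk})^2/D .
\end{equation}

\emph{The error.}
Write $\Delta q=q(s)-q(t)$. Expanding \eqref{eq:free} gives
\[
 e(s,t):=\|p_s-p_t\|^2-\psi(|s-t|)
 =\sum_jY_j+2\sum_{i>j}\epsilon_i\epsilon_jX_{ij},
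\]
where
\[
 Y_j=L_j^{1/2}\bigl(\|\Delta q_j\|^2-\|\Delta b_j\|^2\bigr),\qquad
 X_{ij}=(L_iL_j)^{1/4}\operatorname{Re}\langle\Delta q_i,\Delta q_j\rangle .
\]
Let $[X]^2=\sum_{s\ne t}X(s,t)^2/(s-t)^2$. By \eqref{eq:sqrt},
$\raw\le[e]^2/n$. The products $\epsilon_i\epsilon_j$ are orthonormal and
have mean zero, so
\begin{equation}\label{eq:split}
 n\,\E\raw\le\E\Bigl[\sum_jY_j\Bigr]^2+4\sum_{i>j}\E[X_{ij}]^2 .
\end{equation}

\emph{Distinct levels.}
Fix $i>j$, write $R=R_{ij}$, and let $|t-kT_j|<T_j$. It is claimed that
\begin{equation}\label{eq:protected}
 \sum_{s\ne t}\frac{\dist(\Delta q_i,F_{jk})^2}{(s-t)^2}\lesssim\frac1{RL_i}.
\end{equation}
Since $\|b_i^{(r)}\|\le(4\pi/L_i)^r$, one always has
$\|\Delta q_i\|\lesssim\min(1,|s-t|/L_i)$. This proves the claim if $R<1$.

If $R\ge1$, let $g$ be $b_i$ minus its Taylor polynomial of degree
$\lceil200R\rceil-1$ at $kT_j$. For $r\ge199R$ one has
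$(8\pi R)^r/r!\le2^{-r}$, so Taylor's theorem gives
$\|g\|+L_i\|g'\|\lesssim2^{-R}$ on $I_{ijk}$. By the definition of $F_{jk}$,
the vector $q_i(s)-U_i(s)g(s)$ lies in $F_{jk}$ for every position
$s\in I_{ijk}$. If $|s-t|\le RL_i$, then both $s$ and $t$ lie in $I_{ijk}$,
and therefore
\[
 \dist(\Delta q_i,F_{jk})\le\|U_i(s)g(s)-U_i(t)g(t)\|
 \lesssim2^{-R}\min(1,|s-t|/L_i).
\]
These values of $s$ contribute $O(4^{-R}/L_i)$ to \eqref{eq:protected}. The
others contribute $O(1/(RL_i))$, which proves the claim.

The vector $q_j(t)$ involves at most two isometries $V_{jk}$. Apply
\eqref{eq:haar} and \eqref{eq:protected} to
$\langle\Delta q_i,q_j(t)\rangle$, and symmetrically to
$\langle\Delta q_i,q_j(s)\rangle$. The result is
\begin{equation}\label{eq:cross}
 \E[X_{ij}]^2\lesssim\frac{n(L_iL_j)^{1/2}}{DR_{ij}L_i}
 =\frac{n\,\lambda^{-(i-j)/4}}{D^2}.
\end{equation}

\emph{A single level.}
Let $u=|s-t|$ and $\kappa_j(s-t)=\langle b_j(s),b_j(t)\rangle$. Then
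\[
 \langle q_j(s),q_j(t)\rangle
 =\kappa_j(s-t)\sum_k\chi(s/T_j-k)\chi(t/T_j-k)+\xi ,
\]
where $\xi$ collects at most four terms involving $V_{jk}$ and $V_{jk'}$
with $|k-k'|\ge3$. The sum over $k$ is $1-O(\min(1,u/T_j)^2)$. The term $\xi$
vanishes for $u\le T_j$, and $\E|\xi|^2\lesssim1/D$ by \eqref{eq:haar}. As
$q_j$ and $b_j$ are unit vectors,
\[
 \E Y_j^2\lesssim L_j\min(1,u/T_j)^4\bigl(|\kappa_j(u)|^2+1/D\bigr).
\]
The sequence $|\kappa_j|^2$ has period $DL_j\le T_j$ and mean $1/D$. The last
factor thus sums to $O(T_j/D)$ over any interval of length $T_j$. The weights
$\min(u/T_j,T_j/u)^{1/2}$ have bounded sum over $j$, and Cauchy--Schwarz with
these weights gives
\begin{equation}\label{eq:self}
 \E\Bigl[\sum_jY_j\Bigr]^2
 \lesssim n\sum_j\frac{L_j}{T_j^2}\sum_{u\ge1}
 \min\Bigl(1,\frac{T_j}{u}\Bigr)^{3/2}\Bigl(|\kappa_j(u)|^2+\frac1D\Bigr)
 \lesssim n\sum_j\frac{L_j}{DT_j}=\frac{nJ}{\lambda^{1/4}D^2}.
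\end{equation}
Substituting \eqref{eq:cross} and \eqref{eq:self} into \eqref{eq:split}
proves the lemma for $d\ge2500$.

\emph{Small dimension.}
If $3\le d<2500$, then $D=1$. Take $N=1$ and $U_j\equiv1$, so that
\eqref{eq:free} lies in $\R^3$. Now $Y_j=0$, and \eqref{eq:cross} follows
directly from $|\Delta q_i|\lesssim\min(1,|s-t|/L_i)$ and
$|\Delta q_j|\le2$.
\end{proof}

\subsection{From the profile to a corpus}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For the profile \eqref{eq:profile}, Lemmas~\ref{lem:sin} and~\ref{lem:free}
give $\OPT_d\lesssim\lambda^{-1/4}\SIN_m\lesssim n^{-cd/m}\SIN_m$. Since
$Z\le n^5$ and $D^2\le\sqrt n$, Lemma~\ref{lem:sin} gives
$\SIN_m\gtrsim n^{-11/2}$. The encoding $p_t=\sqrt n\,t$ and \eqref{eq:sqrt}
give $\SIN_m\lesssim n^{-7/4}$.

Now replace $nu^2$ in \eqref{eq:profile} by
$n\alpha^{-2}(2-2\cos\alpha u)$. The new profile converges to the old one as
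$\alpha\to0$. The infimum of $\sqrt\raw$ over any fixed class of encodings is
the distance from the vector $(f(t-s))_{s<t}$ to a fixed set, so it is
continuous in $f$. For small $\alpha>0$, strict monotonicity and the
estimates above therefore persist.

The new profile is realised by points $y_t\in\C^{JD+1}$ of a common norm $r$.
Let $V=2JD+3$, and identify $\C^{JD+1}$ with the orthogonal complement of
$w=V^{-1/2}(1,\dots,1)$ in $\R^V$. For small $\delta>0$, the vectors
\[
 \sqrt{\mu_t}:=\sqrt{1-\delta^2r^2}\;w+\delta y_t
\]
have norm one and positive entries. Drawing token $t$ independently from
$\mu_t$ gives a regular corpus. Its Hellinger distances are
$\delta\|y_s-y_t\|$, and the factor $\delta$ changes neither $\OPT_d$ nor
$\SIN_m$.
\end{proof}

\section{The Spectral Floor Theorem}
\label{sec:floor}

To show that the example is extremal, a lower bound is needed that holds for
every encoding of every regular corpus.

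\paragraph{Setup.}
Fix a regular corpus and a dimension $d\ge1$, and put $k=d+1$. By
Lemma~\ref{lem:screw}, fix $a$ and a finitely supported $\sigma$ that
represent $\psi$ as in \eqref{eq:screw}. Define
\[
 v_L(\theta)=L^{-1/2}(e^{\ii t\theta})_{0\le t<L},\qquad
 \tau(L)=\min_{Y\subset\C^L,\ \dim Y\le k}
 \int\dist(v_L(\theta),Y)^2\,d\sigma(\theta).
\]
Thus $\tau(L)$ is the sum of all but the $k$ largest eigenvalues of
$\int v_Lv_L^*\,d\sigma$. Put
\[
 \beta_L=\frac1{\psi(L-1)}-\frac1{\psi(L)}\quad(2\le L<n),\qquad
 \beta_n=\frac1{\psi(n-1)},\qquad
 \Lambda=\sum_{L=2}^n\beta_L\,L\,\tau(L)^2 .
\]
Monotonicity gives $\beta_L\ge0$, and $\sum_{L>u}\beta_L=1/\psi(u)$ for
$1\le u<n$.

\begin{theorem}[Spectral Floor Theorem]\label{thm:floor}
Every encoding $P$ in $\R^d$ satisfies $\raw(P)\gtrsim n\Lambda/k$.
\end{theorem}

\begin{proof}
Write $e_{st}=\|p_s-p_t\|^2-\psi(|s-t|)$.

\emph{One window.}
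Consider $L\ge2$ consecutive positions. Put $R=\psi(L-1)$, and let
$Q=\sum\min(e_{st}^2,R^2)$, summed over ordered pairs in the window. It is
claimed that
\begin{equation}\label{eq:window}
 Q\gtrsim L^2\tau(L)^2/k .
\end{equation}
At most $Q/R^2$ pairs have $|e_{st}|>R$, so some position $t_0$ has at most
$Q/(LR^2)$ such partners. Move these partners to $p_{t_0}$. All points of the
window are now within $\sqrt{2R}$ of $p_{t_0}$, so the new errors satisfy
$|e'_{st}|\le8R$. At most $2Q/R^2$ ordered pairs contain a moved point. For
every other pair, $(e'_{st})^2\le64\min(e_{st}^2,R^2)$. Hence
$\|e'\|_F^2\le192Q$.

Let $B$ and $B'$ be the centred Gram matrices of the corpus and of the
modified encoding on this window. If $H$ is the centring matrix, then
$B'-B=-\frac12He'H$. As $e'$ has zero diagonal, both $\|B'-B\|_F$ and
$|\tr(B'-B)|$ are at most $\frac12\|e'\|_F$. Let $\Pi$ be the orthogonal
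projection onto $\ker B'$. Since $I-\Pi$ has rank at most $d$,
\[
 \tr(\Pi B)=\tr(B-B')-\tr\bigl((I-\Pi)(B-B')\bigr)
 \le\tfrac12(1+\sqrt d)\|e'\|_F .
\]
Let $\Pi'\preceq\Pi$ project onto $\ker B'\cap\mathbf1^\perp$, which has
codimension at most $k$. Number the window from $0$. Then $B=HGH$, where
$G_{st}=ast+\int\cos((s-t)\theta)\,d\sigma$. Consequently
\[
 \tr(\Pi B)\ge\tr(\Pi'B)=\tr(\Pi'G)
 \ge L\int\|\Pi'v_L\|^2d\sigma\ge L\tau(L).
\]
This proves \eqref{eq:window}.

\emph{All windows.}
There are at least $n/(2L)$ disjoint windows of length $L$. Summing
\eqref{eq:window} over them, and then over $L$ with weights $\beta_L$, gives
\begin{equation}\label{eq:layers}
 \frac{n\Lambda}{k}\lesssim\sum_{s\ne t}\ \sum_{L>|s-t|}
 \beta_L\min\bigl(e_{st}^2,\psi(L-1)^2\bigr).
\end{equation}
Fix a pair with offset $u$ and error $e$. The indices $L>u$ with
$\psi(L-1)\ge|e|$ form a final segment, whose weights $\beta_L$ sum to at
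most $1/\max(\psi(u),|e|)$.

The remaining indices form an initial segment, which is empty unless
$\psi(u)<|e|$. Its last term is at most $\psi(L-1)<|e|$. Each earlier term is
$\beta_L\psi(L-1)^2\le\psi(L)-\psi(L-1)$, and these differences sum to less
than $|e|$. The inner sum in \eqref{eq:layers} is therefore at most
$3e^2/\max(\psi(u),|e|)$, and \eqref{eq:sqrt} completes the proof.
\end{proof}

\section{A Matching Sinusoidal Encoding}
\label{sec:upper}

\subsection{The construction}

By Lemma~\ref{lem:screw}, a regular corpus already has an exact sinusoidal
encoding, possibly with many frequencies. Most of them are now discarded and
the rest are reweighted.

\begin{theorem}[Sinusoidal Approximation Theorem]\label{thm:upper}
There is an absolute constant $C$ such that, for every regular corpus of
length $n$, every $d\ge1$ and every $m\ge Cd$,
\[
 \SIN_m\le\tfrac12\,M^{Cd/m}\,\OPT_d,\qquad M=\min(n,1/\OPT_d),
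\]
where $M=n$ if $\OPT_d=0$.
\end{theorem}

\begin{proof}
The notation of Section~\ref{sec:floor} is kept, and
Lemmas~\ref{lem:arcs}--\ref{lem:sparse} of Appendix~\ref{app} are used. Put
$\raw^*=Z\cdot\OPT_d$, and let $J\ge1$ be an integer to be chosen.

\emph{A weighted norm.}
By \eqref{eq:doubling}, $Z\gtrsim n^2\psi(n-1)$. Hence, for a small absolute
constant $c_0$, the integer $h=\max(1,\lfloor c_0n\,\OPT_d\rfloor)$ satisfies
\[
 h\le n-1,\qquad n/h\lesssim M,\qquad n(h-1)\psi(h)\le\raw^*/4 .
\]
On $\R^{n-1}$ define
\[
 \|e\|_*^2=\sum_{u=1}^{n-1}\frac{e(u)^2}{\psi(\max(u,h))},\qquad
 \Phi(\theta)=(2-2\cos u\theta)_{1\le u<n}.
\]
Keep $a$ and replace $\sigma$ by a non-negative measure $\sigma'$. The error
in squared distances is $e=\int\Phi\,d(\sigma'-\sigma)$. Apply
\eqref{eq:sqrt}, using $|e(u)|\le\psi(h)+e(u)^2/\psi(h)$ for $u<h$. The
resulting encoding satisfies
\begin{equation}\label{eq:reduce}
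 \raw\le\raw^*/4+n\|e\|_*^2 .
\end{equation}

For integers $h\le\ell<n$ put
\[
 \Omega(\ell)=\sum_{u=1}^{n-1}\frac1{\psi(\max(u,\ell))}
 =\sum_{L>\ell}\beta_L(L-1).
\]
By \eqref{eq:doubling},
\begin{equation}\label{eq:omega}
 \bigl\|(\min(1,u/\ell))_u\bigr\|_*^2\le4\Omega(\ell),\qquad
 \Omega(\ell')\le4(\ell/\ell')^2\Omega(\ell)\quad(h\le\ell'\le\ell).
\end{equation}
Choose the scales $\ell_j=\lceil h^{j/J}(n-1)^{1-j/J}\rceil$ for
$0\le j\le J$. Then $\Omega(\ell_j)\lesssim M^{2/J}\Omega(\ell_{j-1})$.

\emph{Landmark frequencies.}
For $0\le j<J$, choose $L\in(\ell_j,n]$ minimising $\tau(L)$, and let $S_j$
be the set that Lemma~\ref{lem:arcs} gives for this $L$. Let $S$ be the union
of the $S_j$ and the set $S^*$ of Lemma~\ref{lem:double}. Then
$|S|\le36kJ$. Define
\[
 W=\operatorname{span}\{\Phi(\theta),\Phi'(\theta):\theta\in S\},\qquad
 \varrho(\theta)=\min_{w\in W}\|\Phi(\theta)-w\|_* .
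\]
Let $\delta(\theta)$ be the distance on the circle from $\theta$ to $S$.
Partition the circle into
\[
 \Theta_0=\{\delta\le\pi/\ell_0\},\quad
 \Theta_j=\{\pi/\ell_{j-1}<\delta\le\pi/\ell_j\}\ \ (0<j<J),\quad
 \Theta_J=\{\delta>\pi/\ell_{J-1}\}.
\]

\emph{Frequencies away from the landmarks.}
On $\Theta_j$ with $j\ge1$ one has $\varrho^2\lesssim\Omega(\ell_j)$. For
$j<J$, this follows from \eqref{eq:omega} by comparing $\Phi(\theta)$ with
its value at the nearest landmark. For $j=J$, it follows from
$\|\Phi(\theta)\|_*^2\le16\Omega(h)$. The choice of the $S_j$ gives, for
every $2\le L\le n$,
\[
 \sum_{j\ge1:\ \ell_{j-1}<L}\sigma(\Theta_j)\le2\tau(L).
\]
It follows that
\[
 \sum_{j=1}^J\sigma(\Theta_j)^2\,\Omega(\ell_{j-1})
 \le\sum_L\beta_LL\sum_{j\ge1:\ \ell_{j-1}<L}\sigma(\Theta_j)^2\le4\Lambda .
\]
By Cauchy--Schwarz, the integral of $\varrho$ outside $\Theta_0$ is
$O(M^{1/J}\sqrt{J\Lambda})$.

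\emph{Frequencies near the landmarks.}
Let $\omega\in\Theta_0$ with $\varrho(\omega)>0$. Choose a unit vector
$g\perp W$ such that $q(\theta)=\langle g,\Phi(\theta)\rangle_*$ satisfies
$q(\omega)=\varrho(\omega)$. Then $q$ is a real trigonometric polynomial of
degree less than $n$, and $q=q'=0$ on $S$. By \eqref{eq:omega},
$|q'|\le\|\Phi'\|_*\lesssim n\,\Omega(n-1)^{1/2}$. Since $q$ has a zero
within $2\pi/n$ of $\omega$,
\[
 |q(\theta)|\lesssim\Omega(n-1)^{1/2}\,(1+n|\theta-\omega|).
\]
Lemma~\ref{lem:double} gives
$\varrho(\omega)\lesssim\Omega(n-1)^{1/2}G(\omega)^2$. Therefore
\[
 \int_{\Theta_0}\varrho\,d\sigma\lesssim\Omega(n-1)^{1/2}\,\tau(n)
 \le\sqrt\Lambda .
\]

\emph{Selection of the frequencies.}
Altogether $(\int\varrho\,d\sigma)^2\lesssim JM^{2/J}\Lambda$. Let $A\ge72$
be an integer, so that $\dim W\le AkJ$. Lemma~\ref{lem:sparse} gives a
measure $\sigma'$ with at most $5AkJ$ atoms for which
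\[
 n\|e\|_*^2\lesssim\frac{M^{2/J}}{A}\cdot\frac{n\Lambda}{k}
 \lesssim\frac{M^{2/J}}{A}\,\raw^*,
\]
where the last step is Theorem~\ref{thm:floor}. Fix $A$ to be a large enough
absolute constant. Then \eqref{eq:reduce} gives
$\raw\le\frac12M^{2/J}\raw^*$. Finally, for $m\ge10Ad$, take
$J=\lfloor m/(5Ak)\rfloor\ge m/(20Ad)$.
\end{proof}

\subsection{The number of frequencies}

\begin{corollary}[The price of sinusoids]\label{cor:price}
Let $m^*(n,d,\gamma)$ be the least $m$ such that $\SIN_m\le\gamma\,\OPT_d$
for every regular corpus of length $n$. For large $n$, uniformly in
$3\le d\le n^{1/4}$ and $1\le\gamma\le n^{c}$,
\[
 m^*(n,d,\gamma)=\Theta\Bigl(\frac{d\log n}{\log(2\gamma)}\Bigr).
\]
\end{corollary}

\begin{proof}
If $m\ge Cd\log n/\log(2\gamma)$, the factor in Theorem~\ref{thm:upper} is at
most $\gamma$. Conversely, let $c_1$ be the constant of
Theorem~\ref{thm:example}, and take
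$m=\lfloor c_2d\log n/\log(2\gamma)\rfloor$. For small $c_2$, and $c$ smaller
still, that theorem applies. It gives a corpus with $\SIN_m>0$ and
$\SIN_m\gtrsim(2\gamma)^{c_1/c_2}\OPT_d$. If $c_2$ is small enough, then
$\SIN_m>\gamma\,\OPT_d$.
\end{proof}

\begin{remark}[A form independent of the length]
Fix $d\ge3$ and a large integer $K$. Theorem~\ref{thm:upper} gives
$\SIN_{Kd}\le\OPT_d^{\,1-C/K}$ for regular corpora of every length.
Theorem~\ref{thm:example} gives corpora of arbitrarily small positive
$\SIN_{Kd}$ with $\OPT_d\lesssim\SIN_{Kd}^{\,1+c/(6K)}$. Thus $K$ frequencies
per dimension lose a fraction $\Theta(1/K)$ of the exponent of the optimal
stress in the worst case.
\end{remark}

\section{Discussion and Conclusion}

\paragraph{What has been established.}
Exact shift-equivariance and monotonicity do not make sinusoids optimal up
to a constant factor, even after a constant-factor increase in dimension. By
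Lemma~\ref{lem:screw}, the same obstruction applies to every encoding whose
distances depend only on the offset. A logarithmic increase removes it:
$O(d\log n)$ tuned frequencies do at least as well as every encoding of
dimension $d$, including classical MDS and learned positional matrices.

\paragraph{Open problems.}
Monotonicity is used in Theorems~\ref{thm:floor} and~\ref{thm:upper}, and
whether $O(d\log n)$ frequencies suffice without it is left open. So are the
best constant in the exponent and matching lower bounds for $d\le2$ and
$d>n^{1/4}$.

\paragraph{Limitations.}
The results are asymptotic, and the constants have not been optimised. Both
stresses in the example are small. Theorem~\ref{thm:upper} shows that a large
ratio requires a small $\OPT_d$ once $m\ge Cd$. That theorem adapts the
frequencies to the corpus, so it gives no guarantee for a fixed schedule.
Nothing is claimed about downstream accuracy.

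\appendix
\section{Three Supporting Lemmas}
\label{app}

The notation is that of Section~\ref{sec:floor}, and $|\theta-\omega|$
denotes distance on the circle.

\subsection{Covering the spectrum by arcs}

The first lemma uses the large sieve argument of \citet{gallagher1967}.

\begin{lemma}[Heavy arcs]\label{lem:arcs}
For every $L\ge1$ there is a set of at most $28k$ frequencies such that the
$\sigma$-mass at distance greater than $\pi/L$ from it is at most $2\tau(L)$.
\end{lemma}

\begin{proof}
Divide the circle into $L$ equal arcs $I$. For a unit vector $y\in\C^L$, the
function $p(\theta)=\langle v_L(\theta),y\rangle$ has $\int|p|^2=2\pi/L$ and
$\int|p'|^2\le2\pi L$. Hence
\[
 \sum_I\sup_I|p|^2\le\frac L{2\pi}\int|p|^2+2\int|pp'|\le1+4\pi<14 .
\]
Let $Y$ attain $\tau(L)$, and sum over an orthonormal basis of $Y$. It
follows that at most $28k$ arcs contain a point with
$\dist(v_L(\theta),Y)^2<1/2$. The other arcs have total mass at most
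$2\tau(L)$. Take the centres of the exceptional arcs.
\end{proof}

\subsection{The effect of double zeros}

As in Gaussian quadrature, double nodes square the interpolation error. The
next lemma gives a version whose constant does not depend on the number or
spacing of the nodes.

\begin{lemma}[Double zeros]\label{lem:double}
There are a set $S^*$ of at most $8k$ frequencies and a function $G\ge0$ with
$\int G^2d\sigma\le2\tau(n)$ that have the following property. Let $q$ be a
real trigonometric polynomial of degree less than $n$ with $q=q'=0$ on $S^*$.
If $|q(\theta)|\le1+n|\theta-\omega|$ for all $\theta$, then
$|q(\omega)|\lesssim G(\omega)^2$.
\end{lemma}

\begin{proof}
\emph{Choice of the nodes.}
Theorem~1.1 of \citet{guruswami2012} states that, for $r\ge j$, a real matrix
has a set of at most $r$ columns such that projection onto their span has
squared Frobenius error at most $\frac{r+1}{r+1-j}$ times that of the best
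rank-$j$ approximation.

Consider the columns $\sqrt{\sigma(\{\theta\})}\,v_{4n}(\theta)$. Multiplying
them by $e^{-\ii(4n-1)\theta/2}$ makes their Gram matrix real, so the theorem
applies to them. The vector $v_{4n}$ consists of four unimodular multiples of
$v_n/2$. Taking four copies of an optimal subspace shows that the best
rank-$4k$ squared error is at most $\tau(n)$. The choice $j=4k$, $r=8k$ thus
gives a set $S^*$ for which
\[
 G(\theta)=\dist\bigl(v_{4n}(\theta),\operatorname{span}v_{4n}(S^*)\bigr)
\]
satisfies $\int G^2d\sigma\le2\tau(n)$.

\emph{Factorisation.}
Rotate the circle so that $\omega=0$, and assume $q(0)\ne0$. Let
$K(z)=n^{-1}\sum_{t<n}z^t$. Replace $q$ by a small absolute multiple of
$q\,|K(e^{\ii\theta})|^2$. It then suffices to treat the case where $|q|\le1$
and $q$ has exact degree $\nu\le2n-2$.

Define the polynomial $Q$ of degree $2\nu$ by
$Q(e^{\ii\theta})=e^{\ii\nu\theta}q(\theta)$. By the maximum principle,
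$|Q|\le1$ on the unit disc. Since $q$ is real, the zeros of $Q$ off the
circle come in pairs $\alpha,1/\bar\alpha$. Thus
\[
 Q=A^2R_1R_2\prod_{|\alpha|<1}(z-\alpha)(1-\bar\alpha z).
\]
Here $A^2$ contains the largest even power of each linear factor with a zero
on the circle, so $A$ vanishes on $e^{\ii S^*}$. The remaining zeros on the
circle are distinct and even in number. They are assigned alternately, in
cyclic order, to $R_1$ and $R_2$.

Put $F=R_1/R_2$ and $\rho=1-1/n$. Distribute the leading constant between
$R_1$ and $R_2$ so that $|F(\rho)|=1$. Exchange the two factors if necessary,
so that $|F(1)|\ge1$.

For neighbouring zeros $\zeta,\zeta'$, the argument of
$(z-\zeta')/(z-\zeta)$ in the disc is a constant plus $\pi$ times the
harmonic measure of the arc from $\zeta$ to $\zeta'$. Alternate arcs are
disjoint. Hence $F$ maps the disc into an open half-plane whose boundary
contains $0$. On such a half-plane $\log|w|$ is $1$-Lipschitz for the
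hyperbolic metric. The Schwarz--Pick lemma therefore gives, for
$|\theta|\le\pi$,
\[
 |F(\rho e^{\ii\theta})|
 \le\frac{4|1-\rho^2e^{\ii\theta}|^2}{(1-\rho^2)^2}\le4(1+n|\theta|)^2 .
\]

\emph{An approximate square root.}
Let $p=K^2AR_1\prod_\alpha(z-\alpha)$. This polynomial has degree less than
$4n$, vanishes on $e^{\ii S^*}$, and satisfies
\[
 |p|^2=|K|^4\,|Q|\,|F|\prod_\alpha\Bigl|\frac{z-\alpha}{1-\bar\alpha z}\Bigr|.
\]
In particular $|p(1)|^2\ge|q(0)|$. Since
$|K(\rho e^{\ii\theta})|\lesssim(1+n|\theta|)^{-1}$, also
$\int|p(\rho e^{\ii\theta})|^2d\theta\lesssim1/n$. As $\rho^{4n}\ge4^{-4}$,
Parseval's identity shows that the coefficient vector of $p$ has squared norm
$O(1/n)$. Thus $p(e^{\ii\theta})=\langle v_{4n}(\theta),y\rangle$ for a
vector $y$ with $\|y\|\lesssim1$ and $y\perp v_{4n}(S^*)$. It follows that
$|q(0)|\le|p(1)|^2\lesssim G(0)^2$.
\end{proof}

\subsection{Sparsifying a measure}

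The last lemma combines Carath\'eodory's reduction of convex combinations
with a bound of Maurey type. Related combinations appear in
\citet{bansal2019} and \citet{hayakawa2022}. A proof is included for
completeness.

\begin{lemma}[Positive sparsification]\label{lem:sparse}
Let $\Phi$ map the support of $\sigma$ into a real Hilbert space. Let
$r\ge1$ be an integer, let $W$ be a subspace of dimension at most $r$, and
put $\varrho=\dist(\Phi,W)$. Then some non-negative measure $\sigma'$ with at
most $5r$ atoms satisfies
\[
 \Bigl\|\int\Phi\,d(\sigma'-\sigma)\Bigr\|^2
 \le\frac3r\Bigl(\int\varrho\,d\sigma\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem for cones, the atoms with $\varrho=0$ can be
replaced by at most $r$ atoms without error. Let
$\eta=\int\varrho\,d\sigma$, and assume $\eta>0$. Split the other atoms into
finitely many pieces, of masses $\sigma_i$ at points $\theta_i$, so that
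$x_i=\varrho(\theta_i)\sigma_i\le\eta/r$. Write
$\Phi(\theta_i)/\varrho(\theta_i)=w_i+g_i$, where $w_i\in W$ and $g_i$ is a
unit vector orthogonal to $W$. Let $y$ minimise
\[
 \Psi(y)=\Bigl\|\sum_i(y_i-x_i)g_i\Bigr\|^2-3\sum_iy_i^2
\]
subject to $0\le y_i\le\eta/r$, $\sum_iy_i=\eta$ and $\sum_i(y_i-x_i)w_i=0$.

Suppose that $b\ge2(r+1)$ coordinates of $y$ lie strictly between their
bounds. The directions supported on these coordinates that preserve the
equations form a space of dimension at least $b/2$. The form
$\|\sum_iz_ig_i\|^2$ has trace $b$ on these coordinates, so it is at most $2$
at some unit vector of that space. Along this direction $\Psi$ is strictly
concave, which contradicts minimality.

At most $r$ coordinates equal $\eta/r$, so $y$ has at most $3r+1$ non-zero
coordinates. Moreover, $\Psi(y)\le\Psi(x)\le0$ gives
$\|\sum_i(y_i-x_i)g_i\|^2\le3\sum_iy_i^2\le3\eta^2/r$. Assigning mass
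$y_i/\varrho(\theta_i)$ to $\theta_i$ completes the proof.
\end{proof}

\end{document}
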